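# The Hessian of DNNs at the edge of chaos: the NTK description ends at depth √width

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed depth $L$ and large width $w$, the Hessian of the loss of a DNN is the sum of a matrix $I$, given by the Neural Tangent Kernel (NTK), and a matrix $S$ which is small in operator norm and orthogonal to $I$. We determine how deep a network can be before this description fails. For smooth nonlinearities at the edge of chaos with a stable positive variance, such as $\tanh$ with biases, the threshold is $L\asymp\sqrt w$. The same threshold governs training: the NTK stays fixed if and only if $L=o(\sqrt w)$, although its diagonal is deterministic at initialization up to depths almost proportional to $w$.

## 1 Introduction

The Hessian of the loss of a deep neural network (DNN) splits as $H=I+S$. The matrix $I$ is positive semi-definite, and its spectrum is given by the NTK (Jacot et al., 2018). The matrix $S$ contains the second derivatives of the network and produces all the negative curvature.

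Jacot, Gabriel and Hongler (2020) described both matrices for smooth nonlinearities, at fixed depth and infinite width. They showed that $\mathrm{Tr}(S^k)\to0$ for $k\ge3$, that $\|S\|_{op}\to0$ and that $\|IS\|_F\to0$, at initialization and during training. Every non-zero eigenvalue that survives the limit therefore comes from the NTK.

Very deep networks are usually initialized at the edge of chaos, where gradients neither vanish nor explode (Poole et al., 2016; Schoenholz et al., 2017). In the best understood critical models, finite-width corrections are controlled by $L/w$ (Hanin & Nica, 2020; Roberts et al., 2022). One might expect the description of the Hessian to hold for all $L=o(w)$.

However, at the edge of chaos the formula of Jacot et al. (2020) for $\mathrm{Tr}(S^2)$ grows like $L^3$, while $\mathrm{Tr}(I^2)$ grows like $L^2$. Their rank bound allows this mass to be spread over order $Lw$ eigenvalues, in which case each would be negligible. How many eigenvalues actually carry it, and at what depth do they overtake those of the NTK?

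### 1.1 Contributions

We keep the parametrization and the smoothness assumption of Jacot et al. (2020), fix the number of datapoints, and let $L$ grow with $w$ at the edge of chaos.

- For $L\ge w^{1/3}$, the matrix $S$ has order $w/L$ eigenvalues of size $L^2/\sqrt w$, while $\|I\|_{op}\asymp L$. The upper and lower bounds match without logarithmic factors.
- Relative to $I$, the operator norm of $S$ and the product $IS$ vanish if and only if $L=o(\sqrt w)$. For even $k\ge4$, the $k$-th moment of $S$ is negligible if and only if $L=o(w^{(k-2)/(2k-2)})$.
- The NTK is fixed during training if and only if $L=o(\sqrt w)$. For one datapoint and depths just below the threshold, we compute its relative decrease, an explicit multiple of $L^2/w$.

### 1.2 Related works

At fixed depth, finite-width corrections to the moments of $H$ were studied by Dyer & Gur-Ari (2020), conditionally on a conjecture. Liu et al. (2020) and Banerjee et al. (2023) bound the operator norm of the Hessian of the network by $w^{-1/2}$, up to logarithms and a depth-dependent factor. That factor is polynomial in $L$ for small initial weights, but exponential at the edge of chaos. We find its true order there.

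For ReLU networks, the fluctuations of the NTK are governed by $L/w$ (Hanin & Nica, 2020; Seleznova & Kutyniok, 2022). The mean first update computed by Hanin and Nica is also of relative order $L/w$ at learning rate $1/L$. Roberts et al. (2022) obtain the ratio $L/w$ perturbatively, for scale-invariant nonlinearities and for critical points of zero variance. We treat critical points of positive variance and find a different scale, over the whole trajectory.

Recursions for the covariance of derivatives of a random network appear in Hanin (2024). Singh & Singh (2026) show that, at infinite width and at initialization, higher *input* derivatives grow polynomially with depth at the edge of chaos. The cancellation at the end of the proof of Lemma 5 has an analogue in their work. Our quantities are of order $1/w$ and are invisible in that limit.

Two ideas come from probability. The far tail of a Gaussian chaos detects its operator norm (Latała, 2006), and the density of a Gaussian measure under a flow is controlled by a divergence (Cruzeiro, 1983). We prove the versions we need.

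## 2 Setup

We consider fully connected networks with layers $0,\dots,L$, a fixed input dimension $n_0$, hidden widths $w$ and one output. The nonlinearity $\sigma$ lies in $C_b^4(\mathbb R)$, meaning that its first four derivatives are continuous and bounded. Writing $A^{(\ell)}=(W^{(\ell)},b^{(\ell)})$, the NTK parametrization reads
$$
z^{(\ell+1)}=A^{(\ell)}a^{(\ell)},\qquad a^{(0)}=\Big(\frac{x}{\sqrt{n_0}},\beta\Big),\qquad a^{(\ell)}=\Big(\frac{\sigma(z^{(\ell)})}{\sqrt w},\beta\Big).
$$
The network function is $f_\theta(x)=z^{(L)}$. The parameters $\theta\in\mathbb R^P$ start as iid $\mathcal N(0,1)$ variables.

Derivatives of $f$ are taken in $\theta$. We write $\mathcal Hf$ for the Hessian, and $\|D^kf\|$ for the maximum of $|D^kf[e_1,\dots,e_k]|$ over unit vectors.

### 2.1 Edge of chaos

For $\xi\sim\mathcal N(0,1)$, let $V(v)=\mathbb E\,\sigma(\sqrt v\xi)^2+\beta^2$ and $\chi(v)=\mathbb E\,\sigma'(\sqrt v\xi)^2$.

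**Definition 1.** The pair $(\sigma,\beta)$ is at the *stable edge of chaos* with variance $q>0$ if
$$V(q)=q,\qquad \chi(q)=1,\qquad |V'(q)|<1 .$$

We assume this throughout, and normalize the inputs so that $\|x\|^2/n_0+\beta^2=q$. For $z\sim\mathcal N(0,q)$ we set
$$\kappa=\mathbb E\,\sigma''(z)^2,\qquad \mu=\mathbb E\,\sigma'(z)^4 .$$
Since $V'(q)=1+\mathbb E[\sigma\sigma'']\neq 1$, we have $\kappa>0$.

For example, take any $q>0$ and $\sigma=c\tanh$, with $c$ chosen so that $\chi(q)=1$. The Gaussian Poincaré inequality gives $\beta^2:=q-\mathbb E\sigma^2>0$. Moreover $V'(q)=\mathbb E[z\sigma\sigma']/q>0$ and $\mathbb E[\sigma\sigma'']<0$. The definition thus covers the whole critical line of $\tanh$ with non-zero biases.

### 2.2 Training and the NTK

Fix inputs $x_1,\dots,x_N$. Let $Y_i=f_\theta(x_i)$, let $\rho=Y-Y^*$ be the residual, and let $\mathcal C=\|\rho\|^2/2N$. The Hessian of $\mathcal C$ is $H=I+S$, where
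$$
I=\frac1N\sum_i\nabla Y_i\nabla Y_i^T,\qquad S=\frac1N\sum_i\rho_i\,\mathcal HY_i .
$$
The NTK Gram matrix is $\Theta_{ij}=\nabla Y_i\cdot\nabla Y_j$, and $I$ has the same non-zero eigenvalues as $\Theta/N$.

Since $\Theta$ is of order $L$, we train with learning rate $1/L$:
$$\partial_t\theta=-L^{-1}\nabla\mathcal C .$$
The loss decreases and $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal C(\theta(0))/L$, so the flow exists for all times.

To exclude cancellations between datapoints, we assume that the labels $Y^*$ are independent of $\theta(0)$ and have a fixed density on $\mathbb R^N$. Arbitrarily small Gaussian label noise suffices. By tightness and absolute continuity:

**(L)** If all sections of $E\subset\mathbb R^N$ along the first axis have length at most $\delta$, then $\mathbb P(Y^*\in E)\to0$ as $\delta\to0$, uniformly in $E$.

### 2.3 Asymptotic notation

Limits are taken along any sequence with
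$$L\to\infty,\qquad L\le w/\log^3w .$$
For non-negative random variables, $X\lesssim X'$ means that $X/X'$ is bounded in probability, and $X\asymp X'$ means that $X\lesssim X'\lesssim X$. In the statements, limits and $o(\cdot)$ hold in probability.

## 3 Main Theorems

### 3.1 The Hessian at large depth

**Theorem 1.** At initialization, $\mathrm{Tr}(I^k)\asymp L^k$ for every $k\ge1$, and
$$
\mathrm{Tr}(S^2)\asymp L^3,\qquad \mathrm{Tr}(S^4)\asymp\frac{L^7}{w},\qquad \|S\|_{op}\gtrsim\frac{L^2}{\sqrt w}.
$$
If $L\ge w^{1/3}$, the following also hold.

- $\|S\|_{op}\asymp L^2/\sqrt w$ and $\|IS\|_F\asymp L^3/\sqrt w$.
- $\mathrm{Tr}(S^k)\asymp\frac wL\big(L^2/\sqrt w\big)^k$ for every even $k\ge2$.
- For each $p>0$ there is $\delta>0$ such that, for large $w$ and with probability at least $1-p$, the Hessian $H$ has at least $\delta w/L$ eigenvalues of modulus at least $\delta L^2/\sqrt w$. If $N=1$, it has that many of each sign.

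*Proof.* We use Propositions 1 and 2 below. The matrix $I$ is positive semi-definite, with rank at most $N$ and trace $(q+o(1))L$. This gives its moments.

Let $|||\cdot|||$ be a seminorm on matrices, which may depend on $\theta(0)$. By Lemma 2 the outputs are bounded in probability, so $|||S|||\lesssim\max_i|||\mathcal HY_i|||$. Conversely, $S$ is affine in $Y_1^*$ with slope $-\mathcal HY_1/N$. The values of $Y^*_1$ for which $|||S|||<\delta|||\mathcal HY_1|||/N$ therefore form a set of diameter at most $2\delta$. By (L), $|||S|||\gtrsim|||\mathcal HY_1|||$.

Apply this to the Schatten 2- and 4-norms and to $X\mapsto\|X\nabla Y_1\|$. Proposition 2 gives the second and fourth moments of $S$, and $\|S\nabla Y_1\|^2\gtrsim L^5/w$. The lower bound on the operator norm follows from $\|S\|_{op}^2\ge\mathrm{Tr}(S^4)/\mathrm{Tr}(S^2)$.

Now let $L\ge w^{1/3}$. Proposition 1 with $d=2$ and $r=c_0w/L$ gives $\|S\|_{op}\lesssim L^2/\sqrt w$. The even moments then follow from Jensen's inequality:
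$$
\Big(\frac{\mathrm{Tr}(S^4)}{\mathrm{Tr}(S^2)}\Big)^{(k-2)/2}\le\frac{\mathrm{Tr}(S^k)}{\mathrm{Tr}(S^2)}\le\|S\|_{op}^{k-2}.
$$
The upper bound on $\|IS\|_F$ is $\|I\|_F\|S\|_{op}$. For the lower bound, let $\mathcal P$ project onto the range of $I$. Then
$$
\tfrac1N\|S\nabla Y_1\|^2\le\mathrm{Tr}(SIS)=\langle\mathcal PS,IS\rangle\le\sqrt N\,\|S\|_{op}\|IS\|_F .
$$

Finally, let $s_j$ be the eigenvalues of $S$ divided by $L^2/\sqrt w$. We have $\max|s_j|\lesssim1$ and $\sum s_j^2\asymp\sum s_j^4\asymp w/L$, so $\sum|s_j|^3\gtrsim w/L$. The terms with $|s_j|\le\delta$ contribute at most $\delta\sum s_j^2$ to this sum. For small $\delta$, order $w/L$ terms must therefore exceed $\delta$.

If $N=1$, Proposition 2 gives $\sum s_j^3=o(w/L)$, so the same argument applies to each sign separately. Adding $I$ changes the number of eigenvalues in a half-line by at most $N$. ∎

### 3.2 The NTK during training

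**Theorem 2** (proved in Appendix D). Fix $T>0$.

(a) If $L=o(\sqrt w)$, then
$$
\sup_{t\le T}\frac{\|S(t)\|_{op}+\|\Theta(t)-\Theta(0)\|_{op}}{L}\lesssim\frac L{\sqrt w}+w^{-1/6}.
$$

(b) If $L\ge c\sqrt w$ for some $c>0$, then
$$
\sup_{t\le T\sqrt w/L}\frac{|\Theta_{11}(t)-\Theta_{11}(0)|}{\Theta_{11}(0)}\gtrsim1 .
$$

(c) If $N=1$ and $w^{3/7}\le L=o(\sqrt w)$, then uniformly over $[0,T]$,
$$
\frac{\Theta(t)}{\Theta(0)}=1-\frac{\kappa\mu}{15}\,\frac{L^2}{w}\,\big(Y(t)-Y(0)\big)^2+o\Big(\frac{L^2}w\Big).
$$

Together, the two theorems give the depth at which each of these fixed-depth conclusions stops holding.

**Corollary 1.** Each of the following is equivalent to $L=o(\sqrt w)$:

- $\|S(t)\|_{op}/\|I(0)\|_{op}\to0$ uniformly over $[0,T]$;
- $\|I(t)S(t)\|_F/\|I(0)\|_F^2\to0$ uniformly over $[0,T]$;
- $\|\Theta(t)-\Theta(0)\|_{op}/\|\Theta(0)\|_{op}\to0$ uniformly over $[0,T]$.

For even $k\ge4$, $\mathrm{Tr}(S^k)/\mathrm{Tr}(I^k)\to0$ at initialization if and only if $L=o(w^{(k-2)/(2k-2)})$.

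*Proof.* Theorem 2(a) gives the three limits when $L=o(\sqrt w)$. Otherwise $L\ge c\sqrt w$ along a subsequence, where they fail by Theorems 1 and 2(b).

The ratio of moments is of order $L^{k-1}/w^{(k-2)/2}$ if $k=4$ or $L\ge w^{1/3}$. If $k\ge6$ and $L<w^{1/3}$, it vanishes because $\mathrm{Tr}(S^k)\le\mathrm{Tr}(S^4)\|S\|_{op}^{k-4}$. ∎

### 3.3 The matrix $S$

The results of this subsection concern one input, at initialization. For $d\in\{2,4\}$, call $r$ *$d$-admissible* if
$$
\log^2w\le r\le c_0\min\big(w/L,\ Lw^{1/(2d-1)}\big),
$$
where $c_0>0$ is the small constant fixed in Lemma 2.

**Proposition 1** (Appendix B). There is $K$ such that, for large $w$ and $d$-admissible $r$, with probability at least $1-Ke^{-r/2}$,
$$
\|D^kf\|\le K\,\frac{L^{k-1/2}}{r^{(k-1)/2}}\quad(1\le k\le d),\qquad |\mathrm{Tr}\,\mathcal Hf-\theta\cdot\nabla f|\le KL^{3/2}\sqrt r .
$$

**Proposition 2** (Appendix C). With $g=\nabla f$,
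$$
\frac{\|g\|^2}L\to q,\qquad\frac{\mathrm{Tr}((\mathcal Hf)^2)}{L^3}\to\frac{\kappa q^2}3,\qquad\frac{w}{L^7}\mathrm{Tr}((\mathcal Hf)^4)\to\frac{4\kappa^2\mu q^4}{105},
$$
$$
\frac w{L^5}\|\mathcal Hf\,g\|^2\to\frac{\kappa\mu q^3}{15},\qquad\frac w{L^5}D^3f[g,g,g]\to-\frac{\kappa\mu q^3}5 .
$$
Moreover $g^T\mathcal Hf\,g=o(L^{13/4}w^{-3/4})$ and $\mathrm{Tr}((\mathcal Hf)^3)=o(L^{21/4}w^{-3/4})$.

We note three consequences.

1. The quantities $\|\mathcal Hf\,g\|^2$ and $\mathrm{Tr}((\mathcal Hf)^4)$ are diagonal values of the tensors $\Gamma$ and $\Psi$ of Jacot et al. (2020), whose vanishing drives their proofs. Proposition 2 gives their leading terms.
2. The entry $\Theta_{11}/L$ has a deterministic limit at initialization up to $L=w/\log^3w$, but it moves during training once $L\ge c\sqrt w$. Concentration at initialization does not detect the threshold.
3. Jacot et al. (2020) suggest that $\|S\|_F\gg\|I\|_F$ may characterize the regime where the NTK moves. This criterion does not extend to growing depth: for $1\ll L\ll\sqrt w$, the NTK is fixed and $\|S\|_F/\|I\|_F\asymp\sqrt L$.

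### 3.4 From initialization to training

The first moment $\mathrm{Tr}(H)/L$ is the rate at which the flow contracts volume. It therefore enters the density of $\theta(t)$ with respect to the initial Gaussian law. As long as this density is much smaller than $e^{r/2}$, the trajectory avoids the exceptional set of Proposition 1. This replaces the usual uniform estimate over a ball containing the trajectory.

**Proposition 3** (Appendix D). Let $r$ be $d$-admissible and $\varepsilon=\sqrt{L/r}$. There is $K$, and for each $M$ there is $c_M>0$, such that the following holds outside an event of vanishing probability. If $\|\rho(0)\|\le M$, then for all $i$ and all $t\le c_M/\varepsilon$,
$$
\|D^kY_i(\theta(t))\|\le KL^{k/2}\varepsilon^{k-1}\qquad(1\le k\le\min(d,3)).
$$
If $d=4$, then also $\int_0^t\|D^4Y_i(\theta(s))\|\,ds\le KL^2\varepsilon^3t+w^{-1}$.

## 4 Conclusion

At the stable edge of chaos, the Hessian is described in operator norm by a fixed NTK exactly when $L=o(\sqrt w)$. A constant fraction of the Frobenius mass of $S$ is carried by only about $w/L$ eigenvalues. These reach the size of $I$ at $L\asymp\sqrt w$, and the NTK starts to move at the same depth.

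Our results concern gradient flow on the square loss, a fixed dataset and finite time intervals. Above the threshold we prove that the NTK moves, but we do not identify the limiting dynamics.

## References

- A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. ICLR 2023.
- A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. J. Funct. Anal., 1983.
- E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR 2020.
- S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. JMLR, 2024.
- B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
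- A. Jacot, F. Gabriel, C. Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. ICLR 2020. arXiv:1910.02875.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. Ann. Probab., 2006.
- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS 2016.
- D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.
- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR 2017.
- M. Seleznova, G. Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. ICML 2022.
- P. Singh, P. Singh. Critical initialization destabilizes higher input derivatives in wide scalar-input networks. arXiv:2609.09244, 2026.

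## A Proofs

In Appendices A–C we fix one input and work at initialization. The width is always large, and constants do not depend on $w$, $L$, $r$ or the layer. Fix $\lambda<1$ and $0<\delta_0<\min(q,1/2)$ such that $|V'|\le\lambda$ and $\chi\ge1/2$ on $[q-\delta_0,q+\delta_0]$.

**Random directions.** Let $u_1,\dots,u_8$ be independent standard Gaussian vectors in $\mathbb R^P$, independent of $\theta$, with layer blocks $U_i^{(\ell)}$. For a function $\phi(\theta)$ and a set $\alpha\subset\{1,\dots,8\}$ with $|\alpha|\le4$, define
$$
\phi_\alpha=L^{-|\alpha|}D^{|\alpha|}\phi\,[(u_i)_{i\in\alpha}],\qquad \phi_*=L^{-2}\big(D^2\phi[u_1,u_1]-D\phi[\theta]\big).
$$
Thus $\phi_\emptyset=\phi$. We write sets without braces and put $|*|=2$. For $h=\sigma(z)$, the chain rule gives
$$
h_\alpha=\sum_{\pi\text{ partition of }\alpha}\sigma^{(|\pi|)}(z)\prod_{\gamma\in\pi}z_\gamma,\qquad h_*=\sigma'(z)z_*+\sigma''(z)z_1^2. \tag{A.1}
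$$
With all right-hand sides taken at layer $\ell$,
$$
z^{(\ell+1)}_\alpha=Aa_\alpha+L^{-1}\sum_{i\in\alpha}U_ia_{\alpha\setminus i},\qquad z_*^{(\ell+1)}=A(a_*-L^{-2}a)+2L^{-1}U_1a_1 .
$$

**The covariance recursion.** Let $\mathcal F_\ell$ be generated by the blocks of $\theta$ and of the $u_i$ with index at most $\ell-2$. Write $\mathbb E_\ell$ for the conditional expectation. Given $\mathcal F_\ell$, the vectors $(z^{(\ell)}_\alpha)_\alpha$ attached to the neurons of layer $\ell$ are iid centered Gaussians. Call their covariance $Q^{(\ell)}$.

With $G_{\alpha,\gamma}=\langle a^{(\ell)}_\alpha,a^{(\ell)}_\gamma\rangle$, we have for sets $\alpha,\gamma$
$$
\begin{aligned}
Q^{(\ell+1)}_{\alpha,\gamma}&=G_{\alpha,\gamma}+L^{-2}\textstyle\sum_{i\in\alpha\cap\gamma}G_{\alpha\setminus i,\gamma\setminus i},\\
Q^{(\ell+1)}_{\emptyset,*}&=G_{\emptyset,*}-L^{-2}G_{\emptyset,\emptyset},\\
Q^{(\ell+1)}_{*,*}&=G_{*,*}+L^{-2}\big(4G_{1,1}-2G_{\emptyset,*}+L^{-2}G_{\emptyset,\emptyset}\big).
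\end{aligned}\tag{A.2}
$$
In particular $Q^{(1)}_{\emptyset,\emptyset}=q$. The other entries of $Q^{(1)}$ are $O(L^{-2})$, and those indexed by two distinct sets vanish. For $1\le\ell<L$,
$$
G_{\alpha,\gamma}=\mathbb E_\ell[h_\alpha h_\gamma]+\beta^21_{\alpha=\gamma=\emptyset}+n^{(\ell)}_{\alpha,\gamma},\tag{A.3}
$$
where the noise $n^{(\ell)}_{\alpha,\gamma}$ is an average of $w$ conditionally iid centered variables.

Gaussian integration by parts gives, for $\phi$ of polynomial growth,
$$
\mathbb E_\ell\big[\phi(z)z_{\gamma_1}\cdots z_{\gamma_k}\big]=\sum_{\mathfrak m}\langle\phi^{(s)}\rangle_\ell\prod_{\{i,j\}\in\mathfrak m}Q_{\gamma_i,\gamma_j}\prod_{j\text{ unmatched}}Q_{\emptyset,\gamma_j}.\tag{A.4}
$$
The sum runs over partial matchings of $\{1,\dots,k\}$, and $s$ is the number of unmatched indices. The coefficient $\langle\phi^{(s)}\rangle_\ell$ is the mean of the distributional derivative $\phi^{(s)}$ under $\mathcal N(0,Q^{(\ell)}_{\emptyset,\emptyset})$. It is a smooth function of this variance, hence bounded on $[q-\delta_0,q+\delta_0]$.

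Finally, let $\chi_\ell=\chi(Q^{(\ell)}_{\emptyset,\emptyset})$ and $\Pi_\ell=\chi_1\cdots\chi_\ell$. We will solve linear recursions by the formula
$$
X_{\ell+1}=\chi_\ell X_\ell+E_\ell\quad\Longrightarrow\quad X_{\ell+1}=\Pi_\ell\Big(X_1+\sum_{\ell'\le\ell}E_{\ell'}/\Pi_{\ell'}\Big).\tag{A.5}
$$

## B Preliminaries

We start with a Bernstein inequality.

**Lemma 1.** Let $n\le w^2$, $r\ge\log^2w$ and $0\le s\le3$. Let $X_j$ and $\zeta_j\ge1$ be adapted to a filtration, with $\mathbb E[e^{\zeta_j^2/C_0}\mid\text{past}]\le C_0$ and $|X_j|\le b\,\zeta_j^2(1+\zeta_j^2/L)^s$. Then, with probability at least $1-3e^{-2r}$,
$$
\max_{k\le n}\Big|\sum_{j\le k}\big(X_j-\mathbb E[X_j\mid\text{past}]\big)\Big|\le Cb\big(\sqrt{nr}+r(1+r/L)^s\big).
$$

*Proof.* Let $X_j'=X_j1_{\zeta_j^2\le4C_0r}$. The two sequences differ with probability at most $nC_0e^{-4r}\le e^{-2r}$, and their conditional means differ by at most $Cb$ in total.

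For a small constant $c$ and $|t|\le c/(b(1+r/L)^s)$, we have $|tX_j'|\le\zeta_j^2/2C_0$. Also $|X_j'|\le8b\zeta_j^8$. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives
$$
\mathbb E[e^{tX_j'}\mid\text{past}]\le\exp\big(t\,\mathbb E[X_j'\mid\text{past}]+Ct^2b^2\big).
$$
Apply the maximal inequality to the resulting supermartingale, for both signs of $t$. Take $|t|$ to be the smaller of $b^{-1}\sqrt{r/n}$ and the largest allowed value. ∎

**Lemma 2.** There are $K$ and $c_0>0$ such that, for $d$-admissible $r$, the following holds with probability at least $1-e^{-r}$. For all $\ell\le L$ and all $1\le|\alpha|\le d$, including $\alpha=*$,
$$
|Q^{(\ell)}_{\emptyset,\emptyset}-q|+|\Pi_\ell-1|\le K\sqrt{rL/w}\le\delta_0,\qquad Q^{(\ell)}_{\alpha,\alpha}+|Q^{(\ell)}_{\emptyset,\alpha}|\le K/L .
$$

*Proof.* We choose constants $1\le K_1\le\dots\le K_d$ in this order, and $c_0$ last. Let $e_\ell=Q^{(\ell)}_{\emptyset,\emptyset}-q$. Let $\tau$ be the first layer at which $|e_\ell|>\delta_0$, or $\Pi_\ell\notin[1/2,2]$, or $Q^{(\ell)}_{\alpha,\alpha}>K_{|\alpha|}/L$ for some $\alpha\ne\emptyset$. Then $\{\ell<\tau\}\in\mathcal F_\ell$.

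*Noise.* For a neuron in a layer $\ell<\tau$, the variable $\zeta=1+|z|+\sum_{\alpha\neq\emptyset}\sqrt{L/K_{|\alpha|}}\,|z_\alpha|$ is conditionally sub-Gaussian. We have $|h|\le C\zeta$ and, by (A.1),
$$|h_\alpha|\le C_KL^{-1/2}\zeta(1+\zeta^2/L)^{(d-1)/2},$$
where $C_K$ depends on the $K_j$. Admissibility gives $r(1+r/L)^{2d-2}\le CwL$.

Reveal the neurons one at a time and apply Lemma 1. Outside $O(L)$ events of probability $3e^{-2r}$ each, for all $\ell<\min(\tau,L)$ and $\alpha\neq\emptyset$,
$$
|n^{(\ell)}_{\emptyset,\emptyset}|\le C\sqrt{\frac rw},\qquad\Big|\sum_{\ell'\le\ell}n^{(\ell')}_{\emptyset,\emptyset}\Big|\le C\sqrt{\frac{rL}w},
$$
$$
|n^{(\ell)}_{\emptyset,\alpha}|+\Big|\sum_{\ell'\le\ell}\frac{n^{(\ell')}_{\alpha,\alpha}}{\Pi_{\ell'}}\Big|\le\frac{C_K}L\Big(\Big(\frac{rL}w\Big)^{1/2}+\Big(\frac{rL}w\Big)^{3/4}\Big)\le\frac1L .
$$
The last inequality holds for small $c_0$. On this event, we show that no stopping condition is met at any layer $\ell\le\min(\tau,L)$.

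*The variance.* We have $e_1=0$ and $e_{\ell+1}=V(q+e_\ell)-V(q)+n^{(\ell)}_{\emptyset,\emptyset}$. By contraction, $|e_\ell|\le C\sqrt{r/w}$. Summing the recursion gives
$$
(1-V'(q))\sum_{\ell'<\ell}e_{\ell'}=-e_\ell+\sum_{\ell'<\ell}\big(n^{(\ell')}_{\emptyset,\emptyset}+O(e_{\ell'}^2)\big)=O\big(\sqrt{rL/w}\big).
$$
Since $\log\chi_\ell=\chi'(q)e_\ell+O(e_\ell^2)$, we get $|\log\Pi_\ell|\le C\sqrt{rL/w}$. This excludes the first two stopping conditions for small $c_0$.

*The derivatives.* We use induction on $j=|\alpha|$. In this step, constants may depend on $K_1,\dots,K_{j-1}$ but not on $K_j$. Write $h_\alpha=\sigma'(z)z_\alpha+p_\alpha$. Each term of $p_\alpha$ contains at least two derivatives of $z$, all of order less than $j$.

By (A.4), $\mathbb E_\ell[hh_\alpha]=V'(Q_{\emptyset,\emptyset})Q_{\emptyset,\alpha}+O(1/L)$. Hence $|Q^{(\ell+1)}_{\emptyset,\alpha}|\le\lambda|Q^{(\ell)}_{\emptyset,\alpha}|+C/L$, which gives $|Q_{\emptyset,\alpha}|\le C/L$.

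By (A.4) again, $\mathbb E_\ell[h_\alpha^2]-\chi_\ell Q_{\alpha,\alpha}$ is a sum of monomials of degree at least two, none of which contains $Q_{\alpha,\alpha}$. Each contains at most one factor $Q_{\alpha,\gamma}$ with $\gamma\ne\emptyset$, and this factor is $O(\sqrt{K_j}/L)$ by Cauchy–Schwarz. All other factors are $O(1/L)$. The additional terms in (A.2) are $O(L^{-2})$ by the bounds already obtained. Thus
$$
Q^{(\ell+1)}_{\alpha,\alpha}=\chi_\ell Q^{(\ell)}_{\alpha,\alpha}+n^{(\ell)}_{\alpha,\alpha}+O\big(\sqrt{K_j}/L^2\big).
$$
By (A.5), $Q_{\alpha,\alpha}\le C\sqrt{K_j}/L$. Choosing $K_j>C^2$ excludes the last stopping condition. ∎

### B.1 Proof of Proposition 1

Let $|\alpha|=k\le d$. Given $\mathcal F_L$, the variable $f_\alpha$ is a centered Gaussian of variance $Q^{(L)}_{\alpha,\alpha}$. Lemma 2 gives
$$
\mathbb P\big(|f_\alpha|>\sqrt{2Kr/L}\big)\le3e^{-r}.\tag{B.1}
$$

On the other hand, any fixed $k$-linear form $F$ satisfies
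$$
\mathbb P\big(|F[u_1,\dots,u_k]|\ge s^k\|F\|\big)\ge\mathbb P(|\xi|\ge s)^k .
$$
To see this, start from unit vectors attaining $\|F\|$ and replace them by $u_1,\dots,u_k$ one at a time. Each new value is conditionally a centered Gaussian, with standard deviation at least the modulus of the previous value.

For $s^2=r/2k$, the right-hand side is at least $e^{-r/2}$. Conditioning on $\theta$ and comparing with (B.1), we obtain
$$
\mathbb P\big(L^{-k}s^k\|D^kf\|>\sqrt{2Kr/L}\big)\le3e^{-r/2}.
$$
This is the first bound.

Given $\theta$, the variable $f_*$ is a Gaussian polynomial of degree two with mean $L^{-2}(\mathrm{Tr}\,\mathcal Hf-\theta\cdot\nabla f)$. Such polynomials satisfy $\|X\|_4\le3\|X\|_2$ by hypercontractivity. By the Paley–Zygmund inequality, $|f_*|$ is at least half the modulus of its mean with probability at least $1/144$. The second bound follows from (B.1) with $\alpha=*$. ∎

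### B.2 A polynomial bound

We also need a rough estimate that holds in a small neighborhood.

**Lemma 3.** There is a constant $m$ such that, for admissible $r$, with probability at least $1-e^{-r/2}$ the point $\theta$ is *regular*. This means that $\|\theta\|\le w^2$, and that $\|D^kf\|\le w^m$ for $1\le k\le4$ on the ball of radius $w^{-m}$ around $\theta$.

*Proof.* Let $J_{\ell,j}=\partial z^{(\ell)}/\partial z^{(j)}$ for $1\le j\le \ell$, and define
$$\mathcal R(\theta)=w+\|\theta\|+\max_\ell\|a^{(\ell)}\|+\max_{j\le\ell}\|J_{\ell,j}\|_{op}.$$

By Lemma 2 and a chi-square tail bound, $\|z_1^{(\ell)}\|^2\le4Kw/L$ except with probability $2e^{-r}$. Given $\theta$, we have $L\|z_1^{(\ell)}\|\ge\|Dz^{(\ell)}\|_{op}$ with probability at least $\mathbb P(|\xi|\ge1)$. So $\|Dz^{(\ell)}\|_{op}\le Cw$ except with probability $Ce^{-r}$.

The restriction of $Dz^{(\ell)}$ to the block $A^{(j-1)}$ has norm $\|J_{\ell,j}\|_{op}\|a^{(j-1)}\|$, and $\|a^{(j-1)}\|^2=Q^{(j)}_{\emptyset,\emptyset}$ is within $\delta_0$ of $q$. Also $\|\theta\|^2\le4P\le Cw^3$ except with probability $e^{-r}$. A union bound gives $\mathcal R(\theta)\le w^2$ with the required probability.

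At any parameter value, $D^kz^{(\ell+1)}=J_{\ell+1,\ell}D^kz^{(\ell)}+E_\ell$. Here $E_\ell$ is bounded by a fixed polynomial in $\|\theta\|$, $\|a^{(\ell)}\|$ and the norms of $Dz^{(\ell)},\dots,D^{k-1}z^{(\ell)}$. So $D^kz^{(\ell)}$ is a sum of at most $L\le\mathcal R$ terms $J_{\ell,j+1}E_j$. By induction on $k\le4$, its norm is bounded by a fixed power of $\mathcal R$.

The same holds for $DJ_{\ell,j}=\sum_iJ_{\ell,i+1}(DJ_{i+1,i})J_{i,j}$. Hence the local Lipschitz constant of $\mathcal R$ is at most $\mathcal R^{m'}$ for a fixed $m'$. It follows that $\mathcal R\le2w^2$ within distance $(2w^2)^{-m'}$ of $\theta$, which proves the lemma. ∎

## C The Matrix $S$

Take $r=\log^2w$ and $d=4$, and let $\tau$ now be the first layer at which a bound of Lemma 2 fails. Then $\mathbb P(\tau\le L)$ is smaller than any power of $1/w$. Before $\tau$, we have $Q_{\emptyset,\emptyset}=q+o(1)$ and $\Pi_\ell=1+o(1)$ with deterministic error bounds, and all other entries of $Q$ are $O(1/L)$.

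In this appendix all indices are sets with at most three elements. Let
$$\eta=(Lw)^{-1/2}=o(1/L),\qquad \omega=\max_{\alpha\ne\gamma}|Q^{(\ell)}_{\alpha,\gamma}| .$$
We write $\sum_{\gamma|\gamma'=\alpha}$ for a sum over unordered partitions of $\alpha$ into two blocks.

Expand $\mathbb E_\ell[h_\alpha h_\gamma]$ using (A.1) and (A.4). A diagonal entry of $Q$ arises only by matching a block of $\alpha$ with an identical block of $\gamma$. If $\alpha\ne\gamma$, every monomial therefore has an off-diagonal factor. For $\ell<\tau$ and distinct non-empty $\alpha,\gamma$, this gives
$$
\mathbb E_\ell[h_\alpha h_\gamma]=\chi_\ell Q_{\alpha,\gamma}+R_{\alpha,\gamma}+O(\omega^2+\omega/L^2),\tag{C.1}
$$
$$
\mathbb E_\ell[hh_\alpha]=V'(Q_{\emptyset,\emptyset})Q_{\emptyset,\alpha}+\langle\sigma\sigma''\rangle_\ell\sum_{\gamma|\gamma'=\alpha}Q_{\gamma,\gamma'}+O(\omega/L),\tag{C.2}
$$
$$
\mathbb E_\ell[h_\alpha^2]=\chi_\ell Q_{\alpha,\alpha}+\langle\sigma''^2\rangle_\ell\sum_{\gamma|\gamma'=\alpha}Q_{\gamma,\gamma}Q_{\gamma',\gamma'}+O(\omega/L+L^{-3}).\tag{C.3}
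$$
Here $R_{\alpha,\gamma}=O(\omega/L)$ is the sum of the monomials of degree two with exactly one diagonal factor.

We use Burkholder's inequality in the form $\|\sum X_j\|_p^2\le C_p\sum\|X_j\|_p^2$, for martingale differences and $p\ge2$. Within one layer it gives, for non-empty $\alpha,\gamma$,
$$
\|n^{(\ell)}_{\alpha,\gamma}1_{\ell<\tau}\|_p\le C_p\,\eta/\sqrt L,\qquad\|n^{(\ell)}_{\emptyset,\alpha}1_{\ell<\tau}\|_p\le C_p\,\eta.\tag{C.4}
$$

### C.1 The covariance and its fluctuations

Define
$$v_1(s)=qs,\qquad v_2(s)=\kappa\int_0^sv_1^2=\frac{\kappa q^2s^3}3,\qquad v_3(s)=3\kappa\int_0^sv_1v_2 .$$

**Lemma 4.** For each $p\ge2$, uniformly in $\ell\le L$,
$$
\|Q^{(\ell)}_{\alpha,\gamma}1_{\ell<\tau}\|_p\le C_p\eta\quad(\alpha\ne\gamma),\qquad\big\|\big(LQ^{(\ell)}_{\alpha,\alpha}-v_{|\alpha|}(\ell/L)\big)1_{\ell<\tau}\big\|_p\to0\quad(\alpha\ne\emptyset).
$$

*Proof.* Let $x_\ell$ be the largest of the first norms over pairs of non-empty sets, and $y_\ell$ the largest over pairs containing $\emptyset$. Both vanish at $\ell=1$. Equations (A.2), (A.3), (A.5), (C.1), (C.2) and (C.4), with Burkholder's inequality across layers, give
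$$
x_{\ell+1}\le C\eta+\frac CL\sum_{\ell'\le\ell}(x_{\ell'}+y_{\ell'}),\qquad y_{\ell+1}\le\Big(\lambda+\frac CL\Big)y_\ell+C(x_\ell+\eta).
$$
Here we used that the additional terms $G_{\alpha\setminus i,\gamma\setminus i}$ in (A.2) are themselves off-diagonal. The second inequality gives $\sum y_{\ell'}\le C\sum(x_{\ell'}+\eta)$. Grönwall's lemma then yields $x_\ell\le C\eta$, and hence $y_\ell\le C\eta$.

For the diagonal entries, apply (A.5) to (C.3). The noise and the error terms sum to $O(\eta+L^{-2})=o(1/L)$ in $p$-norm. The additional term in (A.2) is $(q+o(1))L^{-2}$ if $|\alpha|=1$, and $O(L^{-3})$ otherwise. By induction on $|\alpha|$, what remains of $LQ_{\alpha,\alpha}$ is, up to $o(1)$, a Riemann sum for $v_{|\alpha|}$. ∎

Let $B_{\alpha,\gamma}$ be independent continuous centered Gaussian martingales on $[0,1]$, indexed by unordered pairs of distinct non-empty sets, with
$$\mathrm{Var}\,B_{\alpha,\gamma}(s)=\mu\int_0^sv_{|\alpha|}v_{|\gamma|}.$$
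Set
$$
Z_{ij}=\kappa q\int_0^1sB_{i,j}(s)\,ds=\kappa q\int_0^1\frac{1-s^2}2\,dB_{i,j}(s).
$$
Since $d\langle B_{i,j}\rangle=\mu q^2s^2ds$,
$$
\mathbb E[Z_{ij}B_{i,j}(1)]=\frac{\kappa\mu q^3}{15},\qquad\mathbb E[Z_{ij}^2]=\frac{2\kappa^2\mu q^4}{105}.\tag{C.5}
$$

**Lemma 5.** Let $i,j,k$ denote distinct indices. Jointly in law, and with convergence of all mixed moments,
$$
\frac{Q^{(L)}_{\alpha,\gamma}}{\eta}1_{\tau>L}\longrightarrow
\begin{cases}
B_{\alpha,\gamma}(1)&\text{if }\alpha\cap\gamma=\emptyset\text{ or }(\alpha,\gamma)=(ik,k),\\
B_{\alpha,\gamma}(1)+Z_{ij}&\text{if }(\alpha,\gamma)=(ik,jk),\\
B_{\alpha,\gamma}(1)-Z_{ij}&\text{if }(\alpha,\gamma)=(ijk,k).
\end{cases}
$$

*Proof.* Write $X\approx X'$ if $\mathbb E[|X-X'|1_{\tau>L}]=o(\eta)$, uniformly in the layer. Let $M^{(\ell)}_{\alpha,\gamma}=\sum_{\ell'<\ell}n^{(\ell')}_{\alpha,\gamma}1_{\ell'<\tau}$.

Apply (A.5) to (C.1). By Lemma 4, the errors and the additional terms of (A.2) sum to $O(L\eta^2+\eta/L)=o(\eta)$. The weights $1/\Pi_{\ell'}$ are predictable and uniformly $1+o(1)$, so they can be removed from the martingale at a cost $o(\eta)$ in 2-norm. Hence
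$$
Q^{(\ell)}_{\alpha,\gamma}\approx M^{(\ell)}_{\alpha,\gamma}+\sum_{\ell'<\ell}R^{(\ell')}_{\alpha,\gamma}.\tag{C.6}
$$

*The martingales.* For two pairs of distinct non-empty sets, (A.1) and (A.4) give
$$
w\,\mathbb E_\ell[n_{\alpha,\gamma}n_{\alpha',\gamma'}]=\langle\sigma'^4\rangle_\ell\,Q_{\alpha,\alpha}Q_{\gamma,\gamma}\,1_{\{\alpha,\gamma\}=\{\alpha',\gamma'\}}+O(\omega/L+L^{-5/2}).
$$
By Lemma 4, the predictable covariations of $s\mapsto M^{(\lfloor sL\rfloor)}/\eta$ converge in probability to those of $B$. By (C.4), the fourth moments of its increments sum to $O(1/L)$. These two conditions imply that $M^{(\lfloor sL\rfloor)}/\eta$ converges in law to $B$ as a process, by the martingale central limit theorem (Ethier & Kurtz, 1986, Theorem 7.1.4).

*The drifts.* If $\alpha\cap\gamma=\emptyset$, then $R_{\alpha,\gamma}=0$. In the other cases, the only possible diagonal factor is $Q_{k,k}$, and (A.4) gives
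$$
\begin{aligned}
R_{ik,k}&=\langle(\sigma'\sigma'')'\rangle_\ell\,Q_{k,k}Q_{\emptyset,i},\\
R_{ik,jk}&=\langle\sigma''^2\rangle_\ell\,Q_{k,k}Q_{i,j},\\
R_{ijk,k}&=\langle(\sigma'\sigma'')'\rangle_\ell\,Q_{k,k}Q_{\emptyset,ij}+\langle\sigma'\sigma'''\rangle_\ell\,Q_{k,k}Q_{i,j}.
\end{aligned}
$$
Let $\nu=\mathbb E[\sigma'\sigma''']$ at variance $q$, and let $[X]=\frac1L\sum_{\ell<L}v_1(\ell/L)X^{(\ell)}$. By Lemma 4, the sums of these three drifts over $\ell<L$ are, up to $\approx$,
$$
(\kappa+\nu)[Q_{\emptyset,i}],\qquad\kappa[Q_{i,j}],\qquad(\kappa+\nu)[Q_{\emptyset,ij}]+\nu[Q_{i,j}].\tag{C.7}
$$

Since $\mathbb E[\sigma\sigma'']=V'(q)-1$, equation (C.2) gives
$$
Q^{(\ell+1)}_{\emptyset,\alpha}\approx V'(q)Q^{(\ell)}_{\emptyset,\alpha}+(V'(q)-1)\sum_{\gamma|\gamma'=\alpha}Q^{(\ell)}_{\gamma,\gamma'}+n^{(\ell)}_{\emptyset,\alpha}1_{\ell<\tau}.
$$
Apply $[\,\cdot\,]$ to both sides. Shifting the layer on the left costs $O(\eta/L)$, and the noise averages to $O(\eta/\sqrt L)$ by (C.4). Dividing by $1-V'(q)\ne0$, we obtain
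$$[Q_{\emptyset,i}]\approx0,\qquad[Q_{\emptyset,ij}]\approx-[Q_{i,j}].$$

The constant $\nu$ therefore cancels, and the three terms in (C.7) become $0$, $\kappa[Q_{i,j}]$ and $-\kappa[Q_{i,j}]$. By (C.6), $[Q_{i,j}]\approx[M_{i,j}]$, and $\kappa[M_{i,j}]/\eta\to Z_{ij}$ jointly with the martingales. This proves convergence in law. The moments converge by Lemma 4. ∎

### C.2 Moments: proof of Proposition 2

Each quantity equals $L^k\,\mathbb E_u\Psi$, where $\mathbb E_u$ averages over the directions and $\Psi$ is the following product.

| Quantity | $k$ | $\Psi$ |
|---|---|---|
| $\Vert g\Vert^2$ | 2 | $f_1^2$ |
| $\mathrm{Tr}((\mathcal Hf)^2)$ | 4 | $f_{12}^2$ |
| $\Vert\mathcal Hf\,g\Vert^2$ | 6 | $f_{13}f_{23}f_1f_2$ |
| $D^3f[g,g,g]$ | 6 | $f_{123}f_1f_2f_3$ |
| $\mathrm{Tr}((\mathcal Hf)^4)$ | 8 | $f_{12}f_{23}f_{34}f_{14}$ |
| $g^T\mathcal Hf\,g$ | 4 | $f_{12}f_1f_2$ |
| $\mathrm{Tr}((\mathcal Hf)^3)$ | 6 | $f_{12}f_{23}f_{13}$ |

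Let $\Psi'$ be the same product with every index increased by 4, and let $X=1_{\theta\text{ regular}}\,\mathbb E_u\Psi$. Both $\{\theta\text{ regular}\}$ and $\{\tau>L\}$ fail with superpolynomially small probability. On each of these events, $\Psi$ and $\Psi'$ have polynomially bounded moments. By Cauchy–Schwarz, up to superpolynomially small errors,
$$
\mathbb EX=\mathbb E[\Psi1_{\tau>L}],\qquad\mathbb EX^2=\mathbb E[\Psi\Psi'1_{\tau>L}].
$$
Since $\{\tau>L\}\in\mathcal F_L$, we can evaluate these by Wick's formula with covariance $Q^{(L)}$.

*The first two rows.* The conditional moments are $Q_{\alpha,\alpha}$ and $Q_{\alpha,\alpha}Q_{\alpha',\alpha'}+2Q_{\alpha,\alpha'}^2$. By Lemma 4, $LX\to v_{|\alpha|}(1)$ in mean square.

*The next three rows.* The conditional means are, respectively,
$$
\begin{aligned}
&Q_{13,23}Q_{1,2}+Q_{13,1}Q_{23,2}+Q_{13,2}Q_{23,1},\\
&Q_{123,3}Q_{1,2}+Q_{123,2}Q_{1,3}+Q_{123,1}Q_{2,3},\\
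&Q_{12,23}Q_{34,14}+Q_{12,14}Q_{23,34}+Q_{12,34}Q_{23,14}.
\end{aligned}
$$
By Lemma 5, $\mathbb EX/\eta^2$ converges in the three cases to
$$\mathbb E[Z_{12}B_{1,2}(1)],\qquad-3\,\mathbb E[Z_{12}B_{1,2}(1)],\qquad2\,\mathbb E[Z_{13}^2].$$
By (C.5), these are the constants in the proposition.

For the second moment, consider a Wick pairing of $\Psi\Psi'$ that matches some $\alpha\subset\{1,\dots,4\}$ with some $\gamma\subset\{5,\dots,8\}$. Its limit contains the centered factor $B_{\alpha,\gamma}(1)$. All sets in $\Psi\Psi'$ are distinct, and each $Z_{ij}$ that occurs has $i,j$ in the same half. This factor is therefore independent of the others, and the pairing contributes zero in the limit.

The remaining pairings give the product of two independent copies of the limit above. Hence $\mathrm{Var}(X/\eta^2)\to0$.

*The last two rows.* Here $\Psi$ has three factors, so every pairing of $\Psi\Psi'$ joins the two halves. The same argument gives $\mathbb EX^2=o(\eta^3)$. Thus $X=o(\eta^{3/2})$ in probability, as claimed. ∎

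## D Training

### D.1 Proof of Proposition 3

Condition on the labels. Let $\mathcal G$ be the set of parameters which, for all $N$ inputs, are regular and satisfy the bounds of Proposition 1. Then $\mathbb P(\theta(0)\notin\mathcal G)\le Ce^{-r/2}$.

Let $\Phi_t$ be the flow map, which is injective and $C^1$, and let $p$ be the standard Gaussian density. Liouville's formula gives
$$
p(\Phi_t\theta)\det D\Phi_t(\theta)=p(\theta)\exp\Big(-\int_0^t\psi(\Phi_s\theta)\,ds\Big),
$$
where
$$
\psi=\frac{\mathrm{Tr}(H)-\theta\cdot\nabla\mathcal C}{L}=\frac1{LN}\sum_i\Big(\Theta_{ii}+\rho_i\big(\mathrm{Tr}\,\mathcal HY_i-\theta\cdot\nabla Y_i\big)\Big).
$$

Let $t_1$ be the smaller of $c_M/\varepsilon$ and the first time at which $\int_0^t|\psi|=r/4$. For each fixed $t$, the change of variables $\theta\mapsto\Phi_t\theta$ gives
$$
\mathbb P\big(t\le t_1,\ \theta(t)\notin\mathcal G\big)\le e^{r/4}\,\mathbb P(\theta(0)\notin\mathcal G)\le Ce^{-r/4}.
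$$
Integrate over $t\le c_M/\varepsilon\le w$ and apply Markov's inequality. With probability tending to one, uniformly in the labels, $\theta(0)\in\mathcal G$ and the time spent outside $\mathcal G$ before $t_1$ is less than $e^{-r/8}$.

Work on this event and assume $\|\rho(0)\|\le M$, so that $\|\rho(t)\|\le M$ for all $t$. Each $t\le t_1$ has a time $s\in[t-e^{-r/8},t]$ with $\theta(s)\in\mathcal G$. By regularity, the speed of the flow is at most $Mw^m$ while it stays within $w^{-m}$ of $\theta(s)$. It therefore cannot leave this ball before time $t$, and
$$\|\theta(t)-\theta(s)\|\le Mw^me^{-r/8},$$
which is smaller than any power of $1/w$.

On this ball, $D^kY_i$ for $k\le3$ and $\mathrm{Tr}\,\mathcal HY_i-\theta\cdot\nabla Y_i$ have Lipschitz constants polynomial in $w$. Their bounds from Proposition 1 thus hold at *every* $t\le t_1$, with $2K$ in place of $K$.

In particular $|\psi|\le C(1+M)\sqrt{Lr}$ up to time $t_1$, so
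$$\int_0^{t_1}|\psi|\le C(1+M)\,c_M\,r .$$
For small $c_M$ this is less than $r/4$, which forces $t_1=c_M/\varepsilon$.

If $d=4$, the bound on $D^4Y_i$ holds while $\theta(t)\in\mathcal G$. The other times contribute at most $w^me^{-r/8}\le w^{-1}$ to its integral. ∎

### D.2 Proof of Theorem 2

We use the coordinates $\vartheta=\sqrt L\,\theta$, and all derivatives below are taken in $\vartheta$. The flow becomes $\dot\vartheta=-\frac1N\sum_i\rho_i\nabla Y_i$, and $\Theta_{ij}/L=\nabla Y_i\cdot\nabla Y_j$.

Since $\|\rho(0)\|\lesssim1$, it suffices to work on the event $\|\rho(0)\|\le M$, for arbitrary fixed $M$. Constants may now depend on $M$. For $t\le c_M/\varepsilon$, Proposition 3 gives
$$
\|D^kY_i\|\le K\varepsilon^{k-1}\quad(k\le\min(d,3)),\qquad\int_0^t\|D^4Y_i\|\le K\varepsilon^3t+w^{-1}\quad(\text{if }d=4).\tag{D.1}
$$

**Part (a).** Take $d=2$ and $r=c_0\min(w/L,Lw^{1/3})$. Then $\varepsilon\le C(L/\sqrt w+w^{-1/6})\to0$, so (D.1) holds on $[0,T]$. It gives $\|S\|_{op}/L\le C\varepsilon$ and $|\partial_t\Theta_{ij}|/L\le C\varepsilon$, which proves (a).

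For the other two parts, take $d=4$ and $r=c_0w/L$. This is admissible because $L\ge w^{3/7}$. After changing the constants in (D.1), we may set $\varepsilon=L/\sqrt w$.

Let $g=\nabla Y_1$, let $\varphi=\|g\|^2=\Theta_{11}/L$, and let $\mathcal D=g\cdot\nabla$. Then
$$\mathcal D\varphi=2g^T\mathcal HY_1g,\qquad \mathcal D^2\varphi=4\|\mathcal HY_1g\|^2+2D^3Y_1[g,g,g].$$
By Proposition 2, at initialization,
$$
\varphi\to q,\qquad\mathcal D\varphi=o(L^{5/4}w^{-3/4})=o(\varepsilon^2),\qquad\frac{\mathcal D^2\varphi}{\varepsilon^2}\to-\frac{2\kappa\mu q^3}{15}.\tag{D.2}
$$

**Part (b).** Fix $p>0$. Given $\theta(0)$ and the other labels, the second time derivative $\ddot\varphi(0)$ is a quadratic polynomial in $Y_1^*$ with leading coefficient $\mathcal D^2\varphi/N^2$. A monic quadratic has modulus at most $\delta$ on a set of length at most $4\sqrt\delta$. By (L) and (D.2), there is $\delta>0$ such that, for large $w$ and with probability at least $1-p$,
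$$|\ddot\varphi(0)|\ge\delta\varepsilon^2 .$$

Since $\varepsilon\ge c$, differentiating the flow and using (D.1) gives $\|\partial_t^k\vartheta\|\le C\varepsilon^{k-1}$ for $1\le k\le3$. It follows that
$$\|\partial_tg\|\le C\varepsilon,\qquad\|\partial_t^2g\|\le C\varepsilon^2,\qquad\|\partial_t^3g\|\le C(\varepsilon^3+\|D^4Y_1\|).$$
Hence $|\ddot\varphi(t)-\ddot\varphi(0)|\le C(\varepsilon^3t+w^{-1})$ for $t\le c_M/\varepsilon$.

Take $t_0=a/\varepsilon$, with a fixed $a\le\min(T,c_M)/2$ that is small compared with $\delta/C$. On $[0,2t_0]$, the function $\ddot\varphi$ keeps its sign and has modulus at least $\delta\varepsilon^2/2$. Therefore
$$
|\varphi(2t_0)-2\varphi(t_0)+\varphi(0)|\ge\delta a^2/2 .
$$
So $|\varphi(t)-\varphi(0)|\ge\delta a^2/6$ at $t=t_0$ or at $t=2t_0$. Since $\varphi(0)\to q$, this proves (b).

**Part (c).** For $N=1$ we have $\dot\rho=-\varphi\rho$, so the residual keeps its sign. The trajectory follows the integral curve of $g$, with the monotone parameter $s(t)=-\int_0^t\rho$, and $|s|\le MT$. Along this curve, $d/ds=\mathcal D$. Since $\varepsilon\to0$, the bounds (D.1) hold on $[0,T]$.

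The third derivative is
$$
\mathcal D^3\varphi=2D^4Y_1[g,g,g,g]+14D^3Y_1[g,g,\mathcal HY_1g]+8g^T(\mathcal HY_1)^3g .
$$
By (D.1), $\int|\mathcal D^3\varphi|\,|ds|\le C(\varepsilon^3+w^{-1})=o(\varepsilon^2)$. Taylor's formula and (D.2) then give, uniformly over $[0,T]$,
$$
\varphi(t)-\varphi(0)=-\frac{\kappa\mu q^3}{15}\,\varepsilon^2s(t)^2+o(\varepsilon^2).
$$
Finally, $Y(t)-Y(0)=\int\varphi\,ds=q\,s(t)+o(1)$. Dividing by $\varphi(0)=q+o(1)$ proves (c). ∎
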